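# The Cost of Depth in Deterministic Layer-wise Compression of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-free methods such as TropNNC compress a deep ReLU network one layer at a time. We determine, up to logarithmic factors, the best worst-case error of deterministic layer-wise rules. We consider compositions of $Q$ centered one-hidden-layer blocks whose weight matrices have spectral norm at most $1$ and squared Frobenius norm at most $r$. A rule keeps the blocks of width at most $K$. It replaces every other block by an arbitrary block of width $K$, chosen by looking at that block alone. For $C\log K\le r\le K$, the optimal uniform error on the unit ball is $\min\{1,\sqrt{rQ/K}\}$, up to powers of $\log K$. The lower bound allows unlimited computation and unbounded weights, and it persists when the rule also reads a fixed number of neighboring blocks. The upper bound is attained by a rule that treats the linear and the clipped part of each layer separately. We also give networks with unit spectral norms on which the error of iterative TropNNC grows exponentially with depth.

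## 1 Introduction

Structured compression shrinks a trained network by removing or merging whole neurons. When no data are available, a common plan is to visit the hidden layers in turn and replace each by a narrower one, computed from its incoming and outgoing weights. TropNNC (Fotopoulos et al., 2024) follows this plan and treats each step as a simultaneous approximation of zonotopes.

Its guarantee for deep networks, Theorem 8 of that paper, is a weighted sum of per-layer errors in which the $q$-th weight contains a factor $O(1)^q$. The authors note that this bound assumes that the errors of all layers line up, which they do not expect in practice. How much of the dependence on depth could be removed by compressing each layer better?

**Contributions.** We answer this question for deterministic rules. Errors are Euclidean and are measured relative to the product of the spectral norms. Here $Q$ is the number of hidden layers, $K$ is the target width, and $r$ is the effective rank defined in Section 3.

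- **A lower bound for all layer-wise rules.** Suppose $C\log K\le r\le K$. Every deterministic rule that reads a bounded number of adjacent layers, and leaves layers of width at most $K$ unchanged, has worst-case error $\Omega(\min\{1,\sqrt{rQ/K}/\log^3K\})$ (Theorem 3).
- **A matching rule.** A deterministic rule that reads one block at a time has error $O(\sqrt{rQ/K}\,\log^{3/2}K)$, whatever the original widths, biases and input dimension (Theorem 6). We do not claim that it is efficient.
- **An example for TropNNC itself.** On explicit networks of width three, compressed to width two, the error of iterative TropNNC is exponential in the depth (Proposition 5).

In the stated range of $r$, the width that such rules need for a small error $\varepsilon$ is therefore $rQ/\varepsilon^2$, up to logarithms. No improvement of the per-layer zonotope approximation removes the factor $Q$. All proofs appear in the appendix.

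## 2 Related Work

Misiakos et al. (2022) and Fotopoulos et al. (2024) compress a layer by clustering zonotope generators. The resulting update resembles neuron merging (Kim et al., 2020). TROPICS (Vossos and Maragos, 2026) adds rescaling and pruning and proves per-layer bounds. For a single zonotope in fixed dimension, the optimal rate is known from Bourgain et al. (1989), Matoušek (1996) and Siegel (2023).

Published guarantees for deep networks typically add up per-layer errors. Examples include Arora et al. (2018), Liebenwein et al. (2020) and, for analytic activations, Wang et al. (2026). The closest upper bound is the sparsification lemma of Hsu et al. (2021). For stable rank $r$, it gives normalized error $Q\sqrt{r/K}$ on a given data matrix, with norm projections inserted between the layers. Our upper bound needs a stronger notion of effective rank. In return it is data-free, holds on the whole ball, and has $\sqrt Q$ in place of $Q$.

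Mussay et al. (2020) sample neurons without data, and Koyuncu (2026) studies how the error of magnitude pruning accumulates over layers. We know of no earlier lower bound that grows with depth and holds for every deterministic layer-wise rule.

Several ingredients of our proofs are borrowed. The loss of norm in ReLU networks with unit spectral norms is discussed by Anil et al. (2019), and reflects the firm nonexpansiveness used by Combettes and Pesquet (2020). Our hard block is a convex potential layer in the sense of Meunier et al. (2022). Counting sign patterns to obtain lower bounds goes back to Warren (1968); see also Maiorov (1999). Our sampling lemma combines the chaining arguments of Rudelson and Vershynin (2008) and Srebro et al. (2010) with the offset symmetrization of Liang et al. (2015).

## 3 Deep Networks and Layer-wise Rules

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Logarithms are natural, and $c,C,C_0,C_1,C_2$ are positive absolute constants. The values of $c$ and $C$ may change from line to line.

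**Definition 1 (Networks).** A *block* of width $n$ is a map $f(z)=\mathbf C\,\varphi(\mathbf Az)$, where $\mathbf A$ has rows $\mathbf a_1^T,\dots,\mathbf a_n^T$, $\mathbf C$ has columns $\mathbf c_1,\dots,\mathbf c_n$, and $\varphi$ acts on coordinate $i$ by
$$\varphi_i(t)=\mathrm{ReLU}(t+b_i)-\mathrm{ReLU}(b_i).$$
The class $\mathcal N(Q,r)$ consists of the networks $v=f_Q\circ\dots\circ f_1$ in which every block satisfies
$$\|\mathbf A\|_2,\ \|\mathbf C\|_2\le1,\qquad \|\mathbf A\|_F^2,\ \|\mathbf C\|_F^2\le r .$$
Widths, biases and dimensions are arbitrary.

Every such block is $1$-Lipschitz and is *centered*, meaning that $f(0)=0$.

**Plain networks.** Consider a ReLU network with $Q$ hidden layers, arbitrary biases, and inputs in a ball of radius $R$. Suppose its weight matrices satisfy $\|\mathbf W_q\|_*\le r\|\mathbf W_q\|_2$, as they do if their ranks are at most $r$. Three data-free steps put it in $\mathcal N(Q,r)$.

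1. By homogeneity, rescale so that $R=1$ and $\|\mathbf W_q\|_2=1$. This divides all errors by $R\prod_q\|\mathbf W_q\|_2$.
2. Subtract from each hidden vector, and from the output, its value at the input $0$.
3. Split each inner matrix along its singular value decomposition as $(\mathbf U\mathbf\Sigma^{1/2})(\mathbf\Sigma^{1/2}\mathbf V^T)$, and give one factor to each adjacent block.

**Definition 2 (Layer-wise rules).** A *$K$-neuron map* is a function $\tilde f(z)=\tilde{\mathbf C}\,\mathrm{ReLU}(\tilde{\mathbf A}z+\tilde b)+\tilde c$, where $\tilde{\mathbf A}$ has at most $K$ rows and all entries are arbitrary.

A *layer-wise rule of horizon $s\ge0$* keeps each block of width at most $K$. It replaces every other block $f_q$ by a $K$-neuron map between the same spaces. This map is a deterministic function of $Q,r,K,q$ and the parameters of the blocks $f_{q-s},\dots,f_{q+s}$. If $\tilde v$ is the resulting composition, the *error* of the rule on $v$ is $\sup_{\|x\|\le1}\|v(x)-\tilde v(x)\|$.

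After consecutive affine maps are multiplied out, $\tilde v$ is a plain network with $Q$ hidden layers of width at most $K$.

## 4 Lower Bound Based on Error Alignment

### 4.1 Arbitrary rules

**Theorem 3.** *Let $K\ge2$, $Q\ge1$, $s\ge0$ and $r$ be integers with $C_0\log K\le r\le K$. For every layer-wise rule of horizon $s$, there is a network in $\mathcal N(Q,r)$ on which its error is at least*
$$c\,\min\left\{1,\ \frac1{\log^3K}\sqrt{\frac{rQ}{(s+1)K}}\right\}.$$
*If $rQ\ge(s+1)K\log^2K$, the error is at least $c$. All matrices of this network have rank $r$ and spectral norm $1$.*

The difficulty is that the nonlinearity of a block contracts distances, so it tends to erase the errors of earlier blocks. We therefore need a block that is locally very close to the identity and is still hard to compress.

**Lemma 4 (Hard block).** *Let $r,K$ be as in Theorem 3, let $1\le M\le K^2$ be an integer, and put $\gamma=1/(1000M)$. There are a block $f$ on $\mathbb R^r$ with $\mathbf A^T\mathbf A=\mathbf I$ and $\mathbf C=\mathbf A^T$, a finite set $\mathcal P$ of unit vectors, a subspace $Y\perp\mathcal P$, and a number $\delta>0$ with the following properties.*

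1. *On the ball of radius $1/20$ around each $p\in\mathcal P$, the map $g=f-\mathrm{id}$ is $\gamma$-Lipschitz and satisfies $\|g(z)\|\le\gamma\|z\|$.*
2. *For every $K$-neuron map $\tilde f$ there is a $p\in\mathcal P$ such that the projection of $f(p)-\tilde f(p)$ onto $Y$ has norm at least $\delta$.*
3. *$M\delta\ge c\min\{1,\sqrt{rM/K}/\log^3K\}$. If $2rM\ge K\log^2K$, then $M\delta\ge c$.*

The network in Theorem 3 contains up to $M\approx Q/(2s+2)$ rescaled copies of this block, separated by orthogonal maps. Each orthogonal map moves the compressed state to a point where the next copy is badly approximated. It also turns the accumulated error into the direction of the next error. The errors then add up to order $M\delta$, while the total contraction is only of order $M\gamma\ll1$.

### 4.2 Consequences for TropNNC

For $s=1$, each wide layer of the hard network is adjacent only to narrow identity layers, which are not compressed. A sequential method that reads the current incoming and outgoing weights of a layer therefore sees nothing of the orthogonal maps. So Theorem 3 applies to TropNNC with target width $K$, using either hierarchical clustering or K-means with a fixed seed for each layer. It would still apply if the clustering were replaced by an optimal zonotope approximation.

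The iterative version of TropNNC can do much worse than this general limit.

**Proposition 5.** *Let $\mathbf a_1=(\frac23,0)$, $\mathbf a_2=(\frac23,\frac5{18})$ and $\mathbf a_3=(\frac13,-\frac59)$. Let $\mathbf A$ have rows $\mathbf a_1,\mathbf a_2,\mathbf a_3$, let $\mathbf C$ have columns $\mathbf a_2,\mathbf a_1,\mathbf a_3$, and let $\mathbf P=\mathrm{diag}(1,-1)$. These matrices have spectral norm $1$. Consider the bias-free ReLU network whose weight matrices are $\mathbf A,\mathbf C,\mathbf P$, repeated $\ell$ times.*

*Compress each three-neuron layer to two neurons by iterative TropNNC, merging the closest pair and using at least one iteration. Then the error at $x=(1,0)$ is at least $(703/702)^\ell-1$.*

## 5 Compression Algorithm

Write $\psi_i(t)=t-\varphi_i(t)$ for the part of the signal that neuron $i$ clips. Then
$$f(z)=\mathbf{CA}z-\mathbf C\psi(\mathbf Az).$$
Both $\varphi_i$ and $\psi_i$ are nondecreasing and vanish at $0$. Hence $\varphi_i(t)^2+\psi_i(t)^2\le t^2$, and
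$$\|\psi(\mathbf Az)\|^2\le\|z\|^2-\|f(z)\|^2. \tag{1}$$
Along the trajectory of one input, these quantities sum to at most $1$. We therefore sample only the clipped part and approximate the linear part separately. Throughout this section,
$$\eta=\frac{r\log^3K}{K}.$$

> **Algorithm 1** (one block, parameter $\lambda$)
>
> 1. Let $\mathbf L$ be a truncated singular value decomposition of $\mathbf{CA}$ of rank at most $\lfloor K/4\rfloor$.
> 2. Discard neurons with $\mathbf a_i=0$ and $\mathbf c_i=0$; if none remain, return the zero map. Let $\pi_i$ be probabilities proportional to $\|\mathbf a_i\|^2+\|\mathbf c_i\|^2$.
> 3. For a sequence $i_1,\dots,i_m$ of $m=\lfloor K/2\rfloor$ neurons, set $w_i=\#\{j:i_j=i\}/(m\pi_i)$ and
> $$\tilde f(z)=\mathbf Lz-\sum_i w_i\,\mathbf c_i\,\psi_i(\mathbf a_i^Tz).$$
> 4. Return $\tilde f$ for the lexicographically first sequence that satisfies (2) below.

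Since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, the linear term uses at most $K/2$ neurons. Each $\psi_i(t)=\mathrm{ReLU}(-b_i)-\mathrm{ReLU}(-t-b_i)$ uses one. Thus $\tilde f$ is a $K$-neuron map.

**Theorem 6.** *For all $Q,r\ge1$ and $K\ge4$, there is a layer-wise rule of horizon $0$ whose error on every network in $\mathcal N(Q,r)$ is at most*
$$\min\left\{1,\ C\sqrt{\frac{rQ}{K}}\,\log^{3/2}K\right\}.$$

Together with Theorem 3, this gives the optimal rate.

**Corollary 7.** *Let $\mathcal E(Q,r,K)$ be the infimum, over layer-wise rules of horizon $0$, of the worst-case error on $\mathcal N(Q,r)$. For integers $K\ge4$ and $C_0\log K\le r\le K$,*
$$c\min\left\{1,\frac{\sqrt{rQ/K}}{\log^3K}\right\}\le\mathcal E(Q,r,K)\le\min\left\{1,\ C\sqrt{rQ/K}\,\log^{3/2}K\right\}.$$

Adding up per-layer errors of size $\sqrt\eta$ would give only $Q\sqrt\eta$. The gain comes from the fact that the neurons responsible for a new error also contract the error already present. The next lemma makes this precise.

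**Lemma 8 (One step).** *Let $K\ge4$ and $0<\lambda\le1/2160$. For every block satisfying the bounds of Definition 1, some sequence in Algorithm 1 has the following property. Whenever $2160\lambda\le E\le1$, $\|z\|\le1$ and $\|z'-z\|\le E$,*
$$\|\tilde f(z')-f(z)\|\le E+8\lambda\left(\|z\|^2-\|f(z)\|^2\right)+\frac{C_1\eta}{\lambda}. \tag{2}$$

The coefficient of $E$ is exactly $1$, and the second term telescopes over the layers.

## 6 Conclusion

For the networks and rules of Section 3, and for $C_0\log K\le r\le K$, depth costs a factor $\sqrt Q$ in error, or equivalently a factor $Q$ in width, up to logarithms. A suitable rule avoids both the exponential growth that iterative TropNNC can show and the linear growth obtained by adding per-layer bounds. Any further polynomial improvement must leave the model of Definition 2.

## A Appendix

We first list the limitations and the standard results that we use, and then give the proofs.

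### Limitations

The hard network depends on the rule, and we make no claim about typical trained networks. Theorem 3 does not cover rules that use data, read the whole network, alter layers that are already narrow, or draw random bits after the network is fixed.

The two sides of Corollary 7 can differ by a factor of order $\log^{9/2}K$. For plain networks, Theorem 6 needs a bound on $\|\mathbf W\|_*/\|\mathbf W\|_2$, which is stronger than a bound on the stable rank. Step 4 of Algorithm 1 is an exhaustive search, and we report no experiments.

### A.1 Background

**(F1) Sign patterns** (Warren, 1968; Alon, 1995). A family of $a\ge b$ real polynomials of degree at most $2$ in $b$ variables has at most $(16ea/b)^b$ sign patterns in $\{-,0,+\}^a$.

**(F2) Gaussian matrices** (Davidson and Szarek, 2001). An $a\times b$ matrix of independent standard Gaussians has spectral norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.

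**(F3) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). Let $|\cdot|$ be a seminorm on a Euclidean space and $Z$ a standard Gaussian vector. The unit ball is covered by $\exp(C(\mathbb E|Z|)^2/\epsilon^2)$ balls of $|\cdot|$-radius $\epsilon$.

**(F4) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6, integrated). Let $0\in V\subset\mathbb R^m$ have Euclidean covering numbers $N(V,\epsilon)$, and let $\sigma$ be a vector of independent random signs. Then
$$\Big(\mathbb E\sup_{x\in V}|\langle\sigma,x\rangle|^4\Big)^{1/4}\le C\int_0^\infty\sqrt{\log N(V,\epsilon)}\,d\epsilon .$$

### A.2 Proof of Lemma 4

We use test points of norm $\sqrt2$ and rescale at the end. The constant $C_2$ below is chosen first and $C_0$ afterwards. Since $C_0\log K\le K$, a large $C_0$ makes $K$ as large as we need.

**Parameters.** Put $k=\lfloor r/2\rfloor$ and $J=\lfloor r/(72\log K)\rfloor\ge1$. Let $D$ be the least positive integer with $MJ2^D\ge C_2K\log K$. Put $N=2^D$ and $T=MJN$. Then
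$$C_2K\log K\le T\le K^4,\qquad D\le3\log K,\qquad N\le C\max\left\{1,\frac{K\log^2K}{rM}\right\}. \tag{3}$$

Choose mutually orthogonal coordinate subspaces of $\mathbb R^r$: a space $Y$ of dimension $k$, and $J$ *slots*. Each slot is the orthogonal sum of a *gate space* of dimension $\lceil32\log K\rceil$ and an *address space* of dimension $D$. The slots have total dimension at most $r/2$.

In each gate space choose $M$ unit vectors, the *gates*, with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, because each pair fails with probability at most $K^{-4}$ by Hoeffding's inequality.

The test points are the $T$ vectors $p=\omega+x$, where $\omega$ is a gate and $x\in\{\pm1/\sqrt D\}^D$ lies in the address space of the same slot.

**Parities.** For $S\subseteq[D]$ let $\chi_S(x)=\prod_{j\in S}\operatorname{sign}x_j$. Put $\nu=\mathbf 1_S/\sqrt D$. On the cube, $\langle\nu,x\rangle$ takes $|S|+1$ values in $[-1,1]$, spaced by $2/D$, and $\chi_S$ alternates in sign along them.

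The piecewise linear interpolant consists of a constant $\pm\mathrm{ReLU}(1)$, an initial slope of size at most $D$, and at most $D-1$ slope changes of size $2D$. Hence, on the cube,
$$\chi_S(x)=\sum_j\mu_{S,j}\,\mathrm{ReLU}(\langle\nu_{S,j},x\rangle-\beta_{S,j}),$$
where $\|\nu_{S,j}\|\le1$, $|\beta_{S,j}|\le1$ and $\sum_j|\mu_{S,j}|\le2D^2$.

**Random coefficients.** For each gate $\omega$ and each $S$, take an independent Gaussian vector $\tau_{\omega,S}\in Y$ with mean zero and covariance $\mathbf I/k$. Let $\mathbf T$ be the $T\times k$ matrix with these rows. By (F2) and $J\le k$, with probability at least $1-(T+1)e^{-k/4}\ge0.9$,
$$\|\tau_{\omega,S}\|\le2\ \text{ for all }\omega,S,\qquad \|\mathbf T\|_2\le\sqrt{T/k}+2\le3\sqrt{MN}. \tag{4}$$

For a test point $p=\omega+x$, put
$$Z_p=-\sqrt{k/N}\sum_S\chi_S(x)\,\tau_{\omega,S}.$$
The parities are orthogonal, so the $Tk$ coordinates $Z_{p,j}$ are independent standard Gaussians.

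A $K$-neuron map $\tilde f$ determines signs $\sigma_{p,j}$: take $+1$ if the $j$-th $Y$-coordinate of $\tilde f(p)$ is positive, and $-1$ otherwise. We count these arrays. Half-spaces have VC dimension $r+1$, so the neurons have at most $(T+1)^{K(r+1)}$ activation patterns on the test points. For a fixed pattern, the $Tk$ outputs are polynomials of degree at most $2$ in at most $3Kr$ parameters. By (F1) and $T\le K^4$, there are at most $\exp(CKr\log K)$ arrays, with $C$ independent of $C_2$.

For a fixed array, call $(p,j)$ *bad* if $\sigma_{p,j}Z_{p,j}\le-1/2$. These events are independent, and each has probability above $0.3$. By Hoeffding's inequality, the probability that fewer than $Tk/10$ pairs are bad is at most $e^{-0.08Tk}$. For large $C_2$, a union bound lets us fix the vectors $\tau_{\omega,S}$ so that (4) holds and
$$\text{every $K$-neuron map has a test point with at least $k/10$ bad coordinates.} \tag{5}$$

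**The block.** Let $\kappa=10^{-6}$. For each index $i=(\omega,S,j)$, place $\nu_{S,j}$ in the address space of the slot of $\omega$, and define
$$u_i=10\,\omega+\nu_{S,j}+\operatorname{sign}(\mu_{S,j})\,\tau_{\omega,S},\qquad t_i=10+\beta_{S,j},\qquad \lambda_i=\frac{\kappa\,|\mu_{S,j}|}{2D^2MN}.$$
Then $\|u_i\|^2\le105$ and $t_i\ge9$. The weights $\lambda_i$ belonging to one gate sum to at most $\kappa/M$. Set
$$g(z)=-\sum_i\lambda_i\,u_i\,\mathrm{ReLU}(\langle u_i,z\rangle-t_i).$$

Let $\mathbf B$ have rows $\sqrt{\lambda_i}\,u_i^T$, and let $b$ have entries $\sqrt{\lambda_i}\,t_i$. Split each $u_i$ into its slot part and its $Y$ part. The slots are orthogonal and each has total weight at most $\kappa$, so (4) gives
$$\|\mathbf Bz\|^2\le\left(202\kappa+\frac{2\kappa\|\mathbf T\|_2^2}{MN}\right)\|z\|^2\le\|z\|^2 .$$

Put $\mathbf R=(\mathbf I-\mathbf B^T\mathbf B)^{1/2}$. Let $\mathbf A$ be $-\mathbf B$ stacked on $\mathbf R$, and let $\mathbf C=\mathbf A^T$. Then $\mathbf A^T\mathbf A=\mathbf I$. Give the rows of $-\mathbf B$ the biases $b$, and the rows of $\mathbf R$ the bias $4$. For $\|z\|\le4$,
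$$\varphi(\mathbf Az)=\big(-\mathbf Bz+\mathrm{ReLU}(\mathbf Bz-b),\ \mathbf Rz\big),$$
and therefore $f(z)=z-\mathbf B^T\mathrm{ReLU}(\mathbf Bz-b)=z+g(z)$.

**Property 1.** Let $p=\omega+x$. An index $i$ belonging to another gate has $\langle u_i,p\rangle\le6$. Since $\|u_i\|\le11$ and $t_i\ge9$, its term vanishes within distance $1/10$ of $p$. The remaining indices satisfy
$$\sum\lambda_i\|u_i\|^2\le105\kappa/M\le\gamma .$$
This gives the Lipschitz bound. It also gives $\|g(z)\|\le\gamma\|z\|$, because $t_i>0$.

**Property 2.** The projection of $f(p)$ onto $Y$ is
$$-\frac{\kappa}{2D^2MN}\sum_S\chi_S(x)\,\tau_{\omega,S}=\alpha Z_p,\qquad \alpha=\frac{\kappa}{2D^2M\sqrt{Nk}} .$$
In a bad coordinate, $f(p)$ and $\tilde f(p)$ differ by at least $\alpha/2$. By (5), some test point has projected error at least $(\alpha/2)\sqrt{k/10}$.

Replacing $f(z)$ by $\rho f(z/\rho)$ multiplies the biases by $\rho$ and leaves the matrices unchanged. The same operation preserves the class of $K$-neuron maps. With $\rho=1/\sqrt2$, the test points become unit vectors, and Properties 1 and 2 hold with
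$$M\delta=\frac{c}{D^2\sqrt N}.$$

**Property 3.** The first claim follows from (3). If $2rM\ge K\log^2K$, then $N$ and $D$ are bounded by absolute constants, which gives the second. ∎

### A.3 Proof of Theorem 3

Apply Lemma 4 with $M=\min\{\lceil Q/(2s+2)\rceil,K^2\}$, and put
$$\varepsilon=\min\{1/100,\ M\delta/4\}.$$
By Property 3, it suffices to build a network on which the error exceeds $\varepsilon$.

**Layout.** For an orthogonal $r\times r$ matrix $\mathbf U$, the block with $\mathbf A=\mathbf U$, $\mathbf C=\mathbf I$ and all biases equal to $2$ acts as $\mathbf U$ on the ball of radius $2$. Its width is $r\le K$, so the rule keeps it. For $\mathbf U=\mathbf I$ we call it an identity block.

Reserve the positions $1+(2s+2)(i-1)$, for $i=1,\dots,M$, for hard blocks
$$f_\rho(z)=\rho f(z/\rho)=z+g_\rho(z).$$
Reserve the position midway between two consecutive hard blocks for an orthogonal block. Fill all other positions with identity blocks. No orthogonal block lies within distance $s$ of a hard block. So the replacement of a hard block depends only on its position and on $\rho$.

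**One step.** We choose the blocks in order. Let $z$ and $\tilde z$ be the current states of the original and the compressed network. Before the $i$-th hard block we maintain
$$\|z-\tilde z\|\le\varepsilon,\qquad (1-\gamma)^{i-1}\le\|z\|\le1 .$$
In particular $\|z\|\ge0.999$. Let $d$ be the distance from $z$ to the line $\mathbb R\tilde z$, so that $d\le\varepsilon$.

Set $\rho=\|\tilde z\|\in[0.98,1.01]$, and let $\tilde f$ be the rule's replacement for $f_\rho$ at this position. By Property 2 there is a $p\in\mathcal P$ for which the projection of $f_\rho(\rho p)-\tilde f(\rho p)$ onto $Y$ equals $\Delta y$, with $y$ a unit vector and $\Delta\ge\rho\delta$. Since $y\perp p$, we can choose the preceding orthogonal block so that the states enter the hard block as
$$\tilde z=\rho p,\qquad z\in\mathbb Rp+d\,y .$$
For $i=1$, we take $\rho=1$ and use $x=p$ as the input of the network, so that $d=0$.

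Let $z^+=f_\rho(z)$ and $\tilde z^+=\tilde f(\tilde z)$. Since $\varepsilon\le\rho/20$, Property 1 applies and gives $\|z^+\|\ge(1-\gamma)\|z\|$.

If $\|z^+-\tilde z^+\|>\varepsilon$, we stop and make all later blocks identity blocks. These fix $z^+$. They either fix $\tilde z^+$ or set one of its coordinates to $-2$. In both cases the final error exceeds $\varepsilon$, as required.

**Progress.** Suppose instead that $\|z^+-\tilde z^+\|\le\varepsilon$, and let $d^+\le\varepsilon$ be the distance from $z^+$ to $\mathbb R\tilde z^+$. Use the subscripts $1$ and $2$ for components along $p$ and $y$. Put $h=\langle g_\rho(\tilde z),y\rangle$. By Property 1 and the definition of $\Delta$,
$$|h|\le2\gamma,\qquad \tilde z_2^+=h-\Delta,\qquad z_2^+\ge d+h-\gamma\varepsilon. \tag{6}$$
Also $\tilde z_1^+\ge\rho-2\varepsilon-\gamma\ge1/2$. Hence $t=z_1^+/\tilde z_1^+$ satisfies $|t-1|\le2\varepsilon$.

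Projecting onto the plane spanned by $p$ and $y$ does not increase distances. The formula for the distance from a point to a line in that plane gives
$$z_2^+-t\tilde z_2^+\le d^+\sqrt{1+(\tilde z_2^+/\tilde z_1^+)^2}\le d^++2\varepsilon|\tilde z_2^+| .$$
By (6), the left side is at least $d+\Delta-\gamma\varepsilon-2\varepsilon|\tilde z_2^+|$, and $|\tilde z_2^+|\le2\gamma+\Delta$. Therefore
$$d^+\ge d+(1-4\varepsilon)\Delta-9\gamma\varepsilon\ge d+\frac\delta2-9\gamma\varepsilon .$$

If the construction never stopped, then after $M$ steps we would have
$$\varepsilon\ge \frac{M\delta}2-9M\gamma\varepsilon\ge2\varepsilon-0.009\,\varepsilon,$$
which is false. So it stops, and the theorem follows. ∎

### A.4 Proof of Proposition 5

We have $\mathbf A^T\mathbf A=\mathbf C\mathbf C^T=\mathrm{diag}(1,\frac{125}{324})$, so all spectral norms are $1$. For $t\ge0$, the block $\mathbf C\,\mathrm{ReLU}(\mathbf A\,\cdot)$ fixes $(t,0)$. The original network therefore maps $(1,0)$ to $(1,0)$.

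The clustering vectors are $(\mathbf a_1,\mathbf a_2)$, $(\mathbf a_2,\mathbf a_1)$ and $(\mathbf a_3,\mathbf a_3)$. The first two are at distance less than $0.4$, and the other two distances exceed $1$. So neurons 1 and 2 are merged, and neuron 3 is unchanged.

For the merged neuron, TropNNC starts from $\tilde{\mathbf a}=(\mathbf a_1+\mathbf a_2)/2$ and repeats
$$\tilde{\mathbf c}\leftarrow\frac{\mathbf M\tilde{\mathbf a}}{\|\tilde{\mathbf a}\|^2},\qquad\tilde{\mathbf a}\leftarrow\frac{\mathbf M^T\tilde{\mathbf c}}{\|\tilde{\mathbf c}\|^2},\qquad\text{where }\ \mathbf M=\mathbf a_2\mathbf a_1^T+\mathbf a_1\mathbf a_2^T=\frac1{27}\begin{pmatrix}24&5\\5&0\end{pmatrix}.$$
Each update sends a positive multiple of $(1,\theta)$ to a positive multiple of $(1,5/(24+5\theta))$. This map on slopes is decreasing, fixes $1/5$, and preserves $[0.19,0.21]$. The initial slope is $5/24\in(1/5,0.21)$. Hence $\tilde{\mathbf c}$ always has slope $\theta\in[0.19,1/5]$.

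After each iteration, $\tilde{\mathbf a}$ has a positive first coordinate and
$$(\tilde{\mathbf c}\,\tilde{\mathbf a}^T)_{11}=\frac{24+5\theta}{27(1+\theta^2)}\ge\frac{625}{702},$$
because the middle expression decreases on $[0.19,1/5]$. Neuron 3 contributes a further $1/9=78/702$.

So the compressed block sends $(t,0)$ to a vector with first coordinate at least $\frac{703}{702}t$. The following ReLU, $\mathbf P$ and ReLU keep this coordinate and set the second to zero. Induction on $\ell$ finishes the proof. ∎

### A.5 A sampling lemma

Fix a block. Draw $i_1,\dots,i_m$ independently from $\pi$, and define $w$ as in Algorithm 1. Then $\mathbb Ew_i=1$ and $\|\mathbf a_i\|^2,\|\mathbf c_i\|^2\le2r\pi_i$. For a vector $x$ indexed by the neurons, write
$$\|x\|_w^2=\sum_i(1+w_i)\,x_i^2 .$$
Let $\Xi$ be the set of triples $\xi=(z,z',y)$ of vectors of norm at most $2$. Put $\ell_i(\xi)=(\mathbf a_i^Tz,\ \mathbf a_i^Tz',\ \mathbf c_i^Ty)\in\mathbb R^3$.

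**Lemma A.1.** *Let $F_i:\mathbb R^3\to\mathbb R$ and $G_i:\mathbb R^3\to[0,\infty)$ be bounded on bounded sets, vanish at $0$, and satisfy*
$$|F_i(x)-F_i(x')|\le\big(G_i(x)+G_i(x')\big)\,\|x-x'\|_\infty. \tag{7}$$
*Write $F_i(\xi)=F_i(\ell_i(\xi))$, and similarly for $G_i$. Then, for every $\lambda>0$,*
$$\mathbb E\sup_{\xi\in\Xi}\left(\Big|\sum_i(w_i-1)F_i(\xi)\Big|-\lambda\|G(\xi)\|_w^2\right)\le\frac{C\eta}{\lambda}.$$

*Proof.* Let $w'$ come from an independent sample $i'_1,\dots,i'_m$. By Jensen's inequality, the left side is at most
$$\mathbb E\sup_\xi\left(\Big|\sum_i(w_i-w_i')F_i(\xi)\Big|-\lambda\sum_i(w_i+w_i')G_i(\xi)^2\right).$$
Exchanging $i_j$ with $i_j'$ preserves both the distribution and the second sum. We may therefore insert independent signs $\sigma_j$, and obtain the upper bound
$$2\,\mathbb E\sup_\xi\Big(|X(\xi)|-\lambda\sum_iw_iG_i(\xi)^2\Big),\qquad X(\xi)=\sum_{j=1}^m\sigma_j\frac{F_{i_j}(\xi)}{m\pi_{i_j}}. \tag{8}$$

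Fix the sample and define the seminorm
$$|\xi|=\max_j\frac{\|\ell_{i_j}(\xi)\|_\infty}{\sqrt{2r\pi_{i_j}}}.$$
It is the largest absolute value of $3m$ linear functionals of norm at most $1$, and $\Xi$ lies in a Euclidean ball of radius $4$. By (F3), and by covering the cube $[-4,4]^{3m}$, the logarithm of the $\epsilon$-covering number of $\Xi$ in this seminorm is at most
$$\min\left\{\frac{C\log m}{\epsilon^2},\ 3m\log\Big(1+\frac8\epsilon\Big)\right\}.$$
Using the second bound for $\epsilon\le m^{-1/2}$ and the first for $m^{-1/2}\le\epsilon\le8$ shows that the entropy integral is at most $C\log^{3/2}m$.

Let $\Xi_R=\{\xi\in\Xi:\sum_iw_iG_i(\xi)^2\le R^2\}$, which contains $0$. For $\xi,\xi'\in\Xi_R$, inequality (7) gives
$$\sum_j\left(\frac{F_{i_j}(\xi)-F_{i_j}(\xi')}{m\pi_{i_j}}\right)^2\le\frac{2r}m\,|\xi-\xi'|^2\sum_iw_i\big(G_i(\xi)+G_i(\xi')\big)^2\le\frac{8rR^2}{m}\,|\xi-\xi'|^2 .$$
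By (F4), the variable $Z(R)=\sup_{\Xi_R}|X|$ satisfies $\mathbb E_\sigma Z(R)^4\le CR^4\eta^2$.

Put $R_j=2^j\sqrt\eta/\lambda$. The supremum in (8) is at most
$$Z(R_0)+\sum_{j\ge0}\big(Z(R_{j+1})-\lambda R_j^2\big)_+ .$$
Since $(a-b)_+\le a^4/b^3$ for $a\ge0$ and $b>0$, its expectation is at most $C\eta/\lambda+\sum_jC4^{-j}\eta/\lambda$. ∎

### A.6 Proofs of Lemma 8 and Theorem 6

*Proof of Lemma 8.* The function $\psi_i$ has slope $1$ below $-b_i$ and is constant above it. For $x\in\mathbb R^3$ and $\tau\in[0,1]$, put $x(\tau)=(1-\tau)x_1+\tau x_2$, and define
$$\bar\psi_i(x)=\int_0^1\psi_i(x(\tau))\,d\tau,\qquad\theta_i(x)=\int_0^1\mathbf 1[x(\tau)<-b_i]\,d\tau .$$

**Choice of the sample.** We apply Lemma A.1 three times. First take
$$F_i=x_3\,\bar\psi_i,\qquad G_i=|\bar\psi_i|+2\theta_i|x_3| .$$
To check (7), note that
$$|\psi_i(t)-\psi_i(t')|\le|t-t'|\,\big(\mathbf 1[t<-b_i]+\mathbf 1[t'<-b_i]\big).$$
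Integrating gives $|\bar\psi_i(x)-\bar\psi_i(x')|\le(\theta_i(x)+\theta_i(x'))\|x-x'\|_\infty$. By symmetry we may assume $\theta_i(x)\le\theta_i(x')$. Then
$$\begin{aligned}|F_i(x)-F_i(x')|&\le|x_3-x_3'|\,|\bar\psi_i(x)|+|x_3'|\,|\bar\psi_i(x)-\bar\psi_i(x')|\\&\le\big(|\bar\psi_i(x)|+2\theta_i(x')|x_3'|\big)\,\|x-x'\|_\infty,\end{aligned}$$
which implies (7).

For the other two applications, take $H_i=x_1-x_3$ and $H_i=\psi_i(x_1)$. In both cases the pair $(H_i^2,\,2|H_i|)$ satisfies (7), and we use the parameter $1/20$ in place of $\lambda$.

The three suprema are nonnegative, as $\xi=0$ shows. So there is a sample for which each is at most the sum of their expectations after the first is multiplied by $\lambda$. For this sample and all $\xi\in\Xi$,
$$\Big|\sum_i(w_i-1)F_i\Big|\le\lambda\|G\|_w^2+\frac{C\eta}\lambda. \tag{9}$$
For both choices of $H$ we also have $\|H\|_w^2-2\|H\|^2\le\frac15\|H\|_w^2+C\eta$, that is,
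$$\|H\|_w^2\le\tfrac52\|H\|^2+C\eta. \tag{10}$$

**Splitting the error.** Since $\|\mathbf{CA}\|_*\le r$, we have $\|\mathbf{CA}-\mathbf L\|_2\le4r/K$. Replacing $\mathbf L$ by $\mathbf{CA}$ thus changes $\tilde f(z')$ by at most $8\eta$, and we make this replacement.

Fix a unit vector $y$, and put
$$u=\mathbf C^Ty,\qquad \Delta=\mathbf A(z'-z)/E,\qquad \zeta=\Delta-u .$$
Then $\|u\|,\|\Delta\|\le1$. Evaluate $\bar\psi_i$, $\theta_i$ and $G_i$ at $x=\ell_i(z,z',y)$. We have
$$\psi_i(\mathbf a_i^Tz')-\bar\psi_i=\alpha_iE\Delta_i,\qquad\bar\psi_i-\psi_i(\mathbf a_i^Tz)=\beta_iE\Delta_i,$$
where
$$\alpha_i=\int_0^1\tau\,\mathbf 1[x(\tau)<-b_i]\,d\tau,\qquad\beta_i=\int_0^1(1-\tau)\,\mathbf 1[x(\tau)<-b_i]\,d\tau .$$
Both numbers lie in $[\theta_i^2/2,\,1/2]$, and $\beta_i\le\theta_i$. With $\Gamma_i=w_i\alpha_i+\beta_i$, it follows that
$$\langle y,\tilde f(z')-f(z)\rangle=E\Big(\langle u,\Delta\rangle-\sum_i\Gamma_iu_i\Delta_i\Big)-\sum_i(w_i-1)\,u_i\bar\psi_i. \tag{11}$$
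The first term carries the old error, and the second is the new error. We bound both in terms of
$$S=\|\theta u\|_w^2+\|\zeta\|_w^2,$$
where $\theta u$ is the coordinatewise product.

**The old error contracts.** Apply (10) with $H_i=x_1-x_3$ at the point $((z'-z)/E,\,0,\,y)$. It gives $\|\zeta\|^2\ge\frac25\|\zeta\|_w^2-C\eta$. Therefore
$$\langle u,\Delta\rangle\le1-\tfrac12\|\zeta\|^2\le1-\tfrac15\|\zeta\|_w^2+C\eta .$$
Next, $|u_i\zeta_i|\le\frac23u_i^2+\frac38\zeta_i^2$, so $-u_i\Delta_i\le-\frac13u_i^2+\frac38\zeta_i^2$. Since $\frac12(1+w_i)\theta_i^2\le\Gamma_i\le\frac12(1+w_i)$,
$$-\sum_i\Gamma_iu_i\Delta_i\le-\tfrac16\|\theta u\|_w^2+\tfrac3{16}\|\zeta\|_w^2 .$$
As $\frac15-\frac3{16}=\frac1{80}$, the first term of (11) is at most
$$E-\frac{ES}{80}+C\eta. \tag{12}$$

**The new error is absorbed.** From $\bar\psi_i=\psi_i(\mathbf a_i^Tz)+\beta_iE(u_i+\zeta_i)$ and $E\le1$, we get
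$$G_i\le|\psi_i(\mathbf a_i^Tz)|+3\theta_i|u_i|+|\zeta_i| .$$
By (10) with $H_i=\psi_i(x_1)$,
$$\|G\|_w^2\le3\|\psi(\mathbf Az)\|_w^2+27S\le8\|\psi(\mathbf Az)\|^2+27S+C\eta .$$
By (9), the second term of (11) is therefore at most
$$8\lambda\|\psi(\mathbf Az)\|^2+27\lambda S+\frac{C\eta}{\lambda}. \tag{13}$$

The assumption $E\ge2160\lambda$ says exactly that $27\lambda\le E/80$. So the terms containing $S$ in (12) and (13) have a nonpositive sum. Using (1) and taking the supremum over $y$ proves (2). ∎

*Proof of Theorem 6.* Put $\lambda=\sqrt{Q\eta}$. If $(2168+C_1)\lambda>1$, replace every block wider than $K$ by the zero map. The compressed network then equals either the original or zero, so its error is at most $1$.

Otherwise apply Algorithm 1 to every block wider than $K$. This is a rule of horizon $0$. Fix $\|x\|\le1$, and let $z_q$ and $z_q'$ be the original and compressed states after $q$ blocks. Define
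$$E_q=2160\lambda+8\lambda\big(\|x\|^2-\|z_q\|^2\big)+\frac{qC_1\eta}{\lambda}.$$
The norms $\|z_q\|$ are nonincreasing, so $E_q$ is nondecreasing and
$$2160\lambda\le E_q\le(2168+C_1)\lambda\le1 .$$

We claim that $\|z_q'-z_q\|\le E_q$ for all $q$. This holds for $q=0$. For a compressed block, the induction step is (2) with $E=E_{q-1}$. For an unchanged block, it follows from the block being $1$-Lipschitz. The error is thus at most $(2168+C_1)\sqrt{Q\eta}$, which is the stated bound. ∎
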